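\documentclass[a4paper,12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{url,hyperref}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\CH}{CH}
\DeclareMathOperator{\DT}{DT}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\vb}{\mathbf{v}}
\newcommand{\cb}{\mathbf{c}}
\newcommand{\zero}{\mathbf{0}}

\begin{document}

\title{Locality Regularization and Delaunay Simplices:\\ A Proof by Completing the Square}
\author{Claude}
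\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Locality regularized least squares approximates a vector $\y\in\R^d$ by a convex combination of nearby columns of a matrix $\X\in\R^{d\times n}$. The main theorem of Mueller, Murphy, and Tasissa states that, when the regularization parameter $\rho$ is below an explicit bound, the columns selected are the vertices of the Delaunay simplex whose interior contains $\y$. We give a short proof that writes the solution down. If $\cb$ is the circumcenter of that simplex, completing a square shows that the optimal weights are the barycentric coordinates of $\y+2\rho(\y-\cb)$, and an inscribed ball shows that this point is still inside the simplex. The argument starts from the definition of a Delaunay simplex and uses no auxiliary optimization problem, optimality conditions, or duality. It proves the theorem on twice the stated range of $\rho$, and this factor of two is best possible in every dimension.
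\end{abstract}

\section{Introduction}

A recurring task in data analysis is to describe an observation through a few members of a fixed dictionary. In sparse coding the dictionary is a matrix $\X=[\x_1,\ldots,\x_n]\in\R^{d\times n}$, whose columns are called atoms, and an observation $\y\in\R^d$ is encoded by a vector $\w$ with few nonzero entries such that $\X\w\approx\y$. The code has a geometric meaning when the atoms it uses lie near $\y$, as in locally linear embedding \cite{roweis}.

One way to obtain such codes is to take $\w$ in the probability simplex $\Delta^n=\{\w\in\R^n \mid w_i\ge0,\ \sum_i w_i=1\}$ and to charge each atom its squared distance from $\y$. Insisting on perfect reconstruction gives the linear program
\begin{equation}\label{eqn:exact}
\argmin_{\w\in\Delta^n}\quad \sum_{i=1}^n w_i\Vert\x_i-\y\Vert^2\quad\text{s.t.}\quad\X\w=\y,\tag{E}
\end{equation}
which is known to select the Delaunay simplex containing $\y$ \cite{rajan,kds}. Penalizing the reconstruction error instead gives, for a parameter $\rho>0$,
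\begin{equation}\label{eqn:relaxed}
\argmin_{\w\in\Delta^n}\quad F_\rho(\w),\qquad F_\rho(\w):=\frac12\Vert\X\w-\y\Vert^2+\rho\sum_{i=1}^n w_i\Vert\x_i-\y\Vert^2.\tag{R}
\end{equation}

Suppose that $\X$ is in general position and that $\y$ is interior to a Delaunay $d$-simplex with vertex set $S$ and boundary $\partial S$. Put
\begin{equation}\label{eqn:constants}
r:=\min_{\z\in\partial S}\Vert\z-\y\Vert,\qquad C:=\max_{1\le i\le n}\Vert\x_i-\y\Vert^2-\min_{1\le i\le n}\Vert\x_i-\y\Vert^2.
\end{equation}
The main result of Mueller, Murphy, and Tasissa \cite[Theorem 2]{mmt}, in which $r^2$ is written $d_{S\y}$, is that for $\rho<r^2/C$ the solution of \eqref{eqn:relaxed} is $(d+1)$-sparse and its nonzero entries correspond to $S$. They deduce this from an analysis of \eqref{eqn:exact}. The purpose of this paper is to show that it is easier to solve \eqref{eqn:relaxed} outright.

\subsection{Summary of Contributions}

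\begin{enumerate}[label=(\roman*)]
\item Theorem \ref{thm:main} contains \cite[Theorem 2]{mmt}. It keeps the hypotheses on $\X$ and $\y$, allows all $\rho<2r^2/C$, and gives the unique solution in closed form. The proof consists of one identity (Lemma \ref{lem:square}) and one inequality (Lemma \ref{lem:ball}), each a few lines long, and it relies on no cited result.

\item The same identity determines exactly which $\rho$ give support $S$ (Corollary \ref{cor:threshold}). It follows that the constant $2$ in (i) cannot be increased.
\end{enumerate}

\subsection{Paper Organization}

Section \ref{sec:background} recalls the definitions and describes earlier arguments. The entire proof of the main theorem is in Section \ref{sec:proof}, and the rest of Section \ref{sec:theory} contains complements to it. Section \ref{sec:examples} compares the bound with the exact threshold, and Section \ref{sec:conclusion} concludes.

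\subsection{Notation}

Vectors and matrices are set in bold, and $\Vert\cdot\Vert$ is the Euclidean norm. We identify $\X$ with its set of columns, which are distinct. The convex hull of $S\subseteq\X$ is $\CH(S)$, the boundary of that hull is $\partial S$, and $I(S)=\{i\mid\x_i\in S\}$. The support of $\w$ is $\{i\mid w_i\ne0\}$. A positive number divided by $C=0$ is read as $+\infty$.

\section{Background}\label{sec:background}

\subsection{Delaunay Triangulations}

Let $S\subseteq\X$ consist of $d+1$ affinely independent points, so that $\CH(S)$ is a $d$-simplex. Each $\z\in\R^d$ has a unique expression $\z=\sum_{i\in I(S)}\beta_i(\z)\x_i$ with $\sum_{i\in I(S)}\beta_i(\z)=1$. The \emph{barycentric coordinates} $\beta_i(\z)$ are affine in $\z$, and they are all positive exactly when $\z$ is interior to $\CH(S)$. The unique sphere through $S$ is its \emph{circumsphere}; we write $\cb$ for its center and $R$ for its radius.

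\begin{definition}
The set $\X$ is in \textup{general position} if it affinely spans $\R^d$ and no sphere passes through $d+2$ of its points. A triangulation of $\X$ is \textup{Delaunay}, written $\DT(\X)$, if no atom lies strictly inside the circumsphere of any of its $d$-simplices.
\end{definition}

Thus, if $\X$ is in general position and $S$ is the vertex set of a $d$-simplex of $\DT(\X)$, no further atom lies inside or on the circumsphere. In terms of $p_i:=\Vert\x_i-\cb\Vert^2-R^2$, this reads
\begin{equation}\label{eqn:empty}
p_i=0\quad\text{for }i\in I(S),\qquad p_i>0\quad\text{for }i\notin I(S).
\end{equation}
We need nothing else about $\DT(\X)$.

\subsection{Identifying A Delaunay Simplex by Optimization}

We summarize the earlier work for credit and comparison. Our proofs do not invoke its results.

\medskip
\noindent\textbf{The Exact Problem:} Under the lifting $\x\mapsto(\x,\Vert\x\Vert^2)$, spheres become hyperplanes and Delaunay simplices become lower faces of a convex hull \cite{es}. The link between \eqref{eqn:exact} and $\DT(\X)$ goes back to Rajan \cite{rajan}. It also appears in work on minimum variance distributions \cite{strang}, dictionary learning \cite{kds}, and, recently, matching and synthetic control \cite{opocher,as}. The expansion \eqref{eqn:lift} from which we start is the standard algebraic form of the lifting, and measuring distances from the circumcenter is also how \cite{mmt}, following \cite{kds}, treats \eqref{eqn:exact}.

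\medskip
\noindent\textbf{Penalized Synthetic Control:} Problem \eqref{eqn:relaxed} is the estimator of Abadie and L'Hour \cite{al} with penalty $\lambda=2\rho$. Under general position assumptions, they show that the solution is unique, has at most $d+1$ nonzero entries, and is supported on the Delaunay face containing its own reconstruction $\X\w$. They also show that it tends to the solution of \eqref{eqn:exact}, when that problem is feasible, as $\rho\to0$. Recovery of $S$ for sufficiently small $\rho$ therefore already follows from their work.

\medskip
\noindent\textbf{Reduction to the Exact Problem:} The proof in \cite{mmt} has four stages. It establishes a change-of-center formula for the penalty (Lemma 2 there) and solves \eqref{eqn:exact} (Lemma 1 and Theorem 1). It compares an unknown minimizer $\w_\rho$ of \eqref{eqn:relaxed} with that solution to bound $\Vert\X\w_\rho-\y\Vert^2$ by $\rho C$ (Lemma 3). It solves \eqref{eqn:exact} again at the point $\X\w_\rho$ and transfers the resulting inequality back to $\y$ (Lemma 4). Finally, it excludes atoms outside $S$ by contradiction.\footnote{Numbering refers to the arXiv version. The comparison printed in the proof of its Lemma 3 omits the factor $\frac12$ in \eqref{eqn:relaxed}. With the factor restored, that comparison gives $2\rho C$, and so only the range $\rho<r^2/(2C)$. The stated constant can be recovered from the first-order optimality condition.} Because we exhibit the minimizer, we need neither use of \eqref{eqn:exact}, nor the estimate for an unknown solution, nor the transfer between centers.

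\section{Analysis of Locality Regularization}\label{sec:theory}

\subsection[Solving (R)]{Solving \eqref{eqn:relaxed}}\label{sec:proof}

Let $\X$ be in general position and let $\y$ be interior to a $d$-simplex $\CH(S)$ of $\DT(\X)$ with circumcenter $\cb$. Define
\[
\y_\rho:=\y+2\rho(\y-\cb).
\]
Since the weights sum to one, translating $\y$ and all the atoms together does not change \eqref{eqn:relaxed}. In the proofs of the two lemmas we therefore take $\y=\zero$, so that $\y_\rho=-2\rho\cb$. Both lemmas come from expanding the definition of $p_i$:
\begin{equation}\label{eqn:lift}
\Vert\x_i\Vert^2=2\langle\cb,\x_i\rangle+p_i+R^2-\Vert\cb\Vert^2.
\end{equation}

First we complete the square.

\begin{lemma}\label{lem:square}
There is a constant $K$, independent of $\w$, such that for all $\w\in\Delta^n$,
\[
F_\rho(\w)=\frac12\Vert\X\w-\y_\rho\Vert^2+\rho\sum_{i=1}^n w_ip_i+K.
\]
\end{lemma}

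\begin{proof}
By \eqref{eqn:lift} and $\sum_i w_i=1$,
\[
F_\rho(\w)=\frac12\Vert\X\w\Vert^2+2\rho\langle\cb,\X\w\rangle+\rho\sum_{i=1}^n w_ip_i+\rho\,(R^2-\Vert\cb\Vert^2).
\]
The first two terms add up to $\frac12\Vert\X\w+2\rho\cb\Vert^2-2\rho^2\Vert\cb\Vert^2$.
\end{proof}

Next we bound the distance from $\y$ to the circumcenter.

\begin{lemma}\label{lem:ball}
With $r$ and $C$ as in \eqref{eqn:constants}, $4r\Vert\y-\cb\Vert\le C$.
\end{lemma}

\begin{proof}
By \eqref{eqn:empty} and \eqref{eqn:lift}, the linear function $\z\mapsto2\langle\cb,\z\rangle$ differs from $\Vert\z\Vert^2$ by a constant on $S$. It therefore varies by at most $C$ over $S$, and hence over $\CH(S)$. Over the closed ball of radius $r$ about $\y=\zero$, which lies in $\CH(S)$, it varies by exactly $4r\Vert\cb\Vert$.
\end{proof}

The main theorem now follows.

\begin{theorem}[Strengthening of Theorem 2 from \cite{mmt}]\label{thm:main}
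Let $\X$ be in general position, let $\y$ be interior to a $d$-simplex of $\DT(\X)$ with vertex set $S$ and circumcenter $\cb$, and let $0<\rho<2r^2/C$. Then \eqref{eqn:relaxed} has a unique solution $\w_\rho$, and its support is exactly $I(S)$. Its $d+1$ nonzero entries are the barycentric coordinates of $\y_\rho=\y+2\rho(\y-\cb)$.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:ball},
\[
\Vert\y_\rho-\y\Vert=2\rho\Vert\y-\cb\Vert\le\frac{\rho C}{2r}<r,
\]
so $\y_\rho$ is interior to $\CH(S)$ and its barycentric coordinates are positive. By Lemma \ref{lem:square} and \eqref{eqn:empty}, $F_\rho(\w)\ge K$ on $\Delta^n$, with equality if and only if $\X\w=\y_\rho$ and $w_i=0$ for all $i\notin I(S)$. Exactly one $\w\in\Delta^n$ meets these conditions: the vector of barycentric coordinates of $\y_\rho$, extended by zeros.
\end{proof}

\begin{remark}
General position entered only through \eqref{eqn:empty}, for the single simplex $\CH(S)$. Also, the proof of Lemma \ref{lem:ball} is unchanged if the maximum and minimum defining $C$ are taken over $I(S)$ alone, so distant atoms need not affect the bound.
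\end{remark}

\begin{remark}
In the range of Theorem \ref{thm:main}, the reconstruction error is exactly $\Vert\X\w_\rho-\y\Vert=2\rho\Vert\y-\cb\Vert$. The estimate in \cite[Lemma 3]{mmt} is $\sqrt{\rho C}$.
\end{remark}

\subsection{The Exact Threshold}

Lemma \ref{lem:ball} served only to keep $\y_\rho$ inside the simplex. Testing this directly gives a necessary and sufficient condition.

\begin{corollary}\label{cor:threshold}
Let $\X$, $\y$, $S$, and $\cb$ be as in Theorem \ref{thm:main}, and let $\rho>0$ be arbitrary. Then \eqref{eqn:relaxed} has a solution with support exactly $I(S)$ if and only if $\y_\rho$ is interior to $\CH(S)$, that is, if and only if
\begin{equation}\label{eqn:threshold}
\rho<\rho^*:=\min\left\{\frac{\beta_i(\y)}{2(\beta_i(\cb)-\beta_i(\y))}\ \middle|\ i\in I(S),\ \beta_i(\cb)>\beta_i(\y)\right\},
\end{equation}
where $\min\emptyset=+\infty$. In that case all conclusions of Theorem \ref{thm:main} hold.
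\end{corollary}

\begin{proof}
The two conditions agree because $\beta_i(\y_\rho)=\beta_i(\y)-2\rho(\beta_i(\cb)-\beta_i(\y))$. If $\y_\rho$ is interior, the last two sentences of the proof of Theorem \ref{thm:main} apply. Conversely, let $\w$ be a solution with support $I(S)$. Comparing it in Lemma \ref{lem:square} with all other vectors in $\Delta^n$ that vanish off $I(S)$, we see that $\X\w$ is the point of $\CH(S)$ nearest to $\y_\rho$. Since $\X\w$ is interior to $\CH(S)$, this forces $\y_\rho=\X\w$.
\end{proof}

\begin{remark}
Since $\y-\cb=(\y_\rho-\cb)/(1+2\rho)$, the condition says that $\y$ is interior to the copy of $\CH(S)$ shrunk toward $\cb$ by the factor $1/(1+2\rho)$. Such shrunken simplices are familiar in surface design as cells of Edelsbrunner's mixed complex \cite{skin}.
\end{remark}

\subsection{Sparsity At Every Level of Regularization}

The bound of $d+1$ nonzero entries is known to hold with no restriction on $\rho$ or $\y$; see \cite{al} and \cite[Remark 2]{mmt}. It is not part of the main theorem, but we include a direct first-order argument for completeness.

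\begin{proposition}
Let $\X$ be in general position, $\y\in\R^d$, and $\rho>0$. Every solution $\w$ of \eqref{eqn:relaxed} has at most $d+1$ nonzero entries.
\end{proposition}

\begin{proof}
Translate so that $\y=\zero$ and set $\q=-\X\w/(2\rho)$. Then
\[
\frac{\partial F_\rho}{\partial w_i}(\w)=\langle\X\w,\x_i\rangle+\rho\Vert\x_i\Vert^2=\rho\Vert\x_i-\q\Vert^2-\rho\Vert\q\Vert^2.
\]
These derivatives are equal for all $i$ in the support, since otherwise moving a little weight between two such indices would decrease $F_\rho$. The atoms used are thus equidistant from $\q$, and general position allows at most $d+1$ of them.
\end{proof}

\section{Examples}\label{sec:examples}

\subsection{Sharpness of the Theoretical Bound}

Theorem \ref{thm:main} and Corollary \ref{cor:threshold} give $\rho^*\ge2r^2/C$. We show that in no dimension can $2$ be replaced by a larger constant. In both examples $\X=S$ and $\y=\zero$.

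For $d=1$, take $S=\{-1-\epsilon,\,1\}$ with $\epsilon>0$. Then $r=1$, $C=\epsilon(2+\epsilon)$, and $\y_\rho=\rho\epsilon$. Hence $\rho^*=1/\epsilon$, and $\rho^*C/r^2=2+\epsilon\to2$ as $\epsilon\to0$.

For $d\ge2$, let $\e$ be a unit vector, and let $\vb_1,\ldots,\vb_d$ be unit vectors forming a regular $(d-1)$-simplex $T\subset\e^\perp$ centered at the origin. For $L>0$ take
\[
S=\{\e,\ L\vb_1-\e,\ \ldots,\ L\vb_d-\e\}.
\]
Then $C=L^2$, and $\cb=-\frac14L^2\e$ because $(\frac14L^2+1)^2=L^2+(\frac14L^2-1)^2$. The point $\y_\rho=\frac12\rho L^2\e$ stays interior until it reaches the vertex $\e$, so $\rho^*=2/L^2$. The section of $\CH(S)$ at height $t\in[-1,1]$ is $t\e+\frac12L(1-t)T$. Any fixed ball about $\zero$ of radius less than $1$ therefore lies in $\CH(S)$ once $L$ is large. As $r\le1$, we obtain $r\to1$ and $\rho^*C/r^2=2/r^2\to2$ as $L\to\infty$.

\subsection{Points Near The Boundary}

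In the experiments of \cite[Section 4.1]{mmt}, some points close to an edge of their triangle tolerate a large $\rho$ even though $r$ is tiny. Formula \eqref{eqn:threshold} shows when this happens. Let $\y$ tend to a point in the relative interior of the facet opposite $\x_k$, so that $\beta_k(\y)\to0$ while the other coordinates have positive limits. If $\beta_k(\cb)\le0$, meaning that the circumcenter lies on or beyond the hyperplane of that facet, then $k$ does not enter the minimum and $\rho^*$ stays bounded away from zero. If $\beta_k(\cb)>0$, then $\rho^*\sim\beta_k(\y)/(2\beta_k(\cb))$, which is of order $r$ rather than $r^2$.

\section{Conclusion}\label{sec:conclusion}

Relative to a Delaunay simplex, the locality penalty is the sum of an affine function of $\X\w$ and a nonnegative charge on the atoms outside the simplex. The affine part moves the target of the least squares term from $\y$ to $\y+2\rho(\y-\cb)$. While the new target remains in the simplex, it can be matched exactly at no charge. Together with an inscribed ball, this proves the theorem of Mueller, Murphy, and Tasissa with the optimal constant.

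The argument depends on both terms of \eqref{eqn:relaxed} being built from squared Euclidean distances. It does not address the extension to Wasserstein space proposed in \cite{mmt}.

\begin{thebibliography}{10}

\bibitem{roweis}
S.~T. Roweis and L.~K. Saul, ``Nonlinear dimensionality reduction by locally linear embedding,'' \emph{Science}, vol.~290, pp.~2323--2326, 2000.

\bibitem{rajan}
V.~T. Rajan, ``Optimality of the Delaunay triangulation in $\R^d$,'' \emph{Discrete \& Computational Geometry}, vol.~12, pp.~189--202, 1994.

\bibitem{kds}
A.~Tasissa, P.~Tankala, J.~M. Murphy, and D.~Ba, ``K-Deep Simplex: Manifold learning via local dictionaries,'' \emph{IEEE Transactions on Signal Processing}, vol.~71, 2023. arXiv:2012.02134.

\bibitem{mmt}
M.~Mueller, J.~M. Murphy, and A.~Tasissa, ``Locality regularized reconstruction: Structured sparsity and Delaunay triangulations,'' arXiv:2405.00837, 2024.

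\bibitem{es}
H.~Edelsbrunner and R.~Seidel, ``Voronoi diagrams and arrangements,'' \emph{Discrete \& Computational Geometry}, vol.~1, pp.~25--44, 1986.

\bibitem{strang}
A.~Strang, ``Solutions to the minimum variance problem using Delaunay triangulation,'' \emph{SIAM Journal on Discrete Mathematics}, vol.~34, no.~4, pp.~2510--2531, 2020.

\bibitem{opocher}
G.~Opocher, ``Learning where to look: The geometry of data combination and collection,'' arXiv:2607.04885, 2026.

\bibitem{as}
A.~Abadie and Y.~Shang, ``Synthetic control: An exact geometric formulation,'' arXiv:2610.26576, 2026.

\bibitem{al}
A.~Abadie and J.~L'Hour, ``A penalized synthetic control estimator for disaggregated data,'' \emph{Journal of the American Statistical Association}, vol.~116, no.~536, pp.~1817--1834, 2021.

\bibitem{skin}
H.~Edelsbrunner, ``Deformable smooth surface design,'' \emph{Discrete \& Computational Geometry}, vol.~21, pp.~87--115, 1999.

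\end{thebibliography}

\end{document}
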